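\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Ouroboros in Reverse: A Short Convergence Proof\\for Training with Delayed Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delayed gradients allow the modules of a large language model to be trained in parallel. For the Ouroboros algorithm, Yang et al.\ (2019) state non-convex convergence bounds under fixed and diminishing stepsizes. We derive both from one short deterministic inequality. The idea is to start at the end of training and undo the stochastic gradients in order, as if there had been no delay. One summation by parts shows that the resulting path stays within a constant multiple of the current stepsize from the true path. The proof uses no variance estimate, no Young's inequality and no upper bound on the stepsize, and it takes an expectation only in its last line. For $K$ modules, it also lowers the original constants of order $K^4$ and $K^5$ to order $K$ and $K^2$.
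\end{abstract}

\section{Introduction}
A Transformer that exceeds the memory of one device is usually cut into modules held by several devices. Under ordinary backpropagation, each module then waits for the one above it. Huo et al.~\cite{huo} remove this wait by letting lower modules use older gradients. The Ouroboros algorithm of Yang et al.~\cite{yang} carries the idea over to language models, whose first and last modules share an embedding. Its theoretical guarantee is convergence to critical points for non-convex losses, stated for fixed and for diminishing stepsizes \cite[Theorems 1 and 2]{yang}.

The argument in \cite{yang} seeks an expected decrease at every iteration, through seven separately estimated error terms. It also has a gap: delayed samples are treated as unbiased given the current iterate, which already depends on them. The simplest alternative we know is the method of virtual iterates \cite{mania,karimireddy,stich}, which compares the algorithm with an undelayed sequence started at the same point. This suits a fixed stepsize. However, when the stepsize decays, Ouroboros applies different parts of one gradient with different stepsizes, and the distance between the two sequences need not decay with it.

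We avoid this difficulty by tying the two sequences together at the end of the run. Our contributions are as follows. ($i$) We prove one inequality that holds for every sample sequence and every nonincreasing stepsize schedule. ($ii$) We deduce both theorems of \cite{yang} from it, in a few lines each, with smaller constants and without the condition $\gamma_tL\le1$. The entire proof is in Appendix~\ref{app:proof}. Its only outside ingredient is the quadratic upper bound for smooth functions.

\section{Preliminary and Related Works}
Consider a network divided into $K\ge1$ modules. As in \cite[Section 3.1]{yang}, the embedding is stored as an input copy $V_i$ and an output copy $V_o$. We collect all parameters in
\[
w=[w_{\mathcal G(1)},\dots,w_{\mathcal G(K)},V_i,V_o].
\]
Let $F_x(w)$ be the loss on sample $x$. Training takes place in the subspace $S=\{w:V_i=V_o\}$. The orthogonal projection $P$ onto $S$ replaces both copies by their average. The restriction $f_x$ of $F_x$ to $S$ has gradient $\nabla f_x=P\nabla F_x$, and the objective is $f=\E f_x$. We fix an initial point $w^0\in S$ and a minimizer $w^*$, and write $\Delta=f(w^0)-f(w^*)$. Appendix~\ref{app:tied} treats the other conventions for the shared embedding.

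\subsection{Gradient-Based Method}
Let $x_t$ be the sample drawn at iteration $t$. As usual, the samples are independent and $\E\nabla f_{x_t}(w)=\nabla f(w)$ for each $w\in S$. The undelayed stochastic gradient is
\[
G^t=\nabla f_{x_t}(w^t).
\]
The textbook analysis of stochastic gradient descent (SGD) \cite{bottou} rests on two facts. First, if $\nabla f$ is $L$-Lipschitz, then \cite[Lemma 1.2.3]{nesterov}
\begin{equation}
f(w+u)\le f(w)+\langle\nabla f(w),u\rangle+\frac L2\|u\|^2\qquad\text{for all }w,u\in S.
\label{smooth}
\end{equation}
Second, since $w^t$ is determined by $x_0,\dots,x_{t-1}$,
\begin{equation}
\E\langle\nabla f(w^t),G^t\rangle=\E\|\nabla f(w^t)\|^2.
\label{unbiased}
\end{equation}
The same two facts will suffice for Ouroboros.

\subsection{Virtual Iterates}
Comparing a delayed method with a sequence that obeys $z^{t+1}=z^t-\gamma_tG^t$ is the perturbed iterate technique of Mania et al.~\cite{mania}. The proofs closest to ours are those of Karimireddy et al.~\cite{karimireddy} for error feedback and of Stich and Karimireddy~\cite{stich} for delayed SGD. Later work allows coordinate-wise delays \cite{critical}, lost messages \cite{elastic} and arbitrary delays \cite{mishchenko,koloskova}. The usual non-convex argument starts the virtual sequence at the initial point and bounds $\E\|z^t-w^t\|^2$. It takes a conditional expectation at each step, and absorbs a cross term by Young's inequality. The stepsize is fixed or adapted to the delay. More recently, Ilin and Richt\'arik~\cite{ilin} analyze a randomized model of pipeline training with a fixed stepsize. Zheng et al.~\cite{zheng} study projected SGD with stale gradients and diminishing stepsizes, where the non-convex guarantee is convergence to a neighborhood.

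We borrow the virtual recursion and the count of unapplied gradients from this literature. For a fixed stepsize our sequence coincides with the usual one, and the saving is modest: the mean-square estimate and the absorption step disappear. The larger saving is that diminishing stepsizes need no separate analysis. Correcting an iterate by a weighted sum of \emph{future} errors is itself a classical device in stochastic approximation, where it appears in the perturbed state and perturbed test function methods \cite{kushner}. We use a finite, deterministic form of it.

\section{Ouroboros as Delayed Delivery of Gradients}
\subsection{Ouroboros Algorithm}
Algorithm 1 of \cite{yang} performs the update
\begin{equation}
w^{t+1}=w^t-\gamma_tg^t,\qquad g^t=[g_1^t,\dots,g_K^t,g_V^t,g_V^t],
\label{update}
\end{equation}
where
\begin{align}
g_k^t&=\nabla_{\mathcal G(k)}F_{x_{t-K+k}}(w^{t-K+k}),\label{module}\\
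g_V^t&=\tfrac12\nabla_{V_o}F_{x_t}(w^t)+\tfrac12\nabla_{V_i}F_{x_{t-K+1}}(w^{t-K+1}).\label{embedding}
\end{align}
During start-up, $g_k^t=0$ for $t<K-k$, and $g_V^t=0$ for $t<K-1$.

\subsection{Pieces of a Gradient}
\label{sec:pieces}
Split $\nabla F_{x_s}(w^s)$ into its $K+2$ coordinate blocks, pad each with zeros, and apply $P$. This writes $G^s$ as a sum of $K+2$ \emph{pieces}. The factors $\frac12$ in (\ref{embedding}) are exactly those produced by $P$. Thus $g^t$ is the sum of the pieces applied at step $t$, according to the following timetable:
\begin{itemize}
\item the piece of $G^s$ for module $k$ is applied at step $s+K-k$;
\item the piece for $V_i$ is applied at step $s+K-1$;
\item the piece for $V_o$ is applied at step $s$ if $s\ge K-1$, and is discarded otherwise.
\end{itemize}
In particular, no piece is applied twice, and for $s\ge K-1$ all of $G^s$ has been applied by the end of step $s+K-1$.

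\section{Convergence Analysis}
We work under the two assumptions of \cite{yang}. All norms are Euclidean.

\begin{assumption}
\label{ass:smooth}
\textbf{(Lipschitz-continuous gradient)} For some $L>0$ and all $w,v\in S$, we have $\|\nabla f(w)-\nabla f(v)\|\le L\|w-v\|$.
\end{assumption}

\begin{assumption}
\label{ass:bound}
\textbf{(Bounded stochastic gradient)} For some $M\ge0$, every sample $x$ and every $w\in S$, we have $\|\nabla F_x(w)\|^2\le M$.
\end{assumption}

The bounds in \cite{yang} are expressed through the constant
\begin{equation}
M_K=\Big(K+\frac34\Big)M+\sigma\Big(\frac{K^2}{2}+K^3\Big)(K+4)M\ \ge\ 4K^2M,
\label{MK}
\end{equation}
where $\sigma=1$ for fixed stepsizes and $\sigma=K$ for diminishing ones. Both bounds follow from the next lemma, which involves no probability.

\begin{lemma}
\label{lem}
Let Assumptions \ref{ass:smooth} and \ref{ass:bound} hold, let $\gamma_0\ge\gamma_1\ge\dots>0$, and let $T\ge1$. For every sequence of samples there is $u\in S$ with $\|u\|\le2(K-1)\sqrt M\,(\gamma_0-\gamma_T)$ such that the iterates (\ref{update}) satisfy
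\begin{equation}
\sum_{t=0}^{T-1}\gamma_t\langle\nabla f(w^t),G^t\rangle\le f(w^0+u)-f(w^*)+4KLM\sum_{t=0}^{T-1}\gamma_t^2.
\label{main}
\end{equation}
\end{lemma}

This is the familiar inequality for SGD with two changes. The last term gains a factor of order $K$, and the initial point moves by $u$.

\subsection{Fixed Stepsize $\gamma_t$}
For a fixed stepsize the initial point does not move, and we obtain Theorem 1 of \cite{yang}.

\begin{theorem}
\label{thm1}
Let Assumptions \ref{ass:smooth} and \ref{ass:bound} hold, and let $\gamma_t=\gamma>0$. For every $T\ge1$,
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(w^t)\|^2\le\frac{\Delta}{\gamma T}+4K\gamma LM\le\frac{2\Delta}{\gamma T}+2\gamma LM_K.
\]
\end{theorem}

\begin{remark}
If $\Delta,M>0$, the choice $\gamma=\sqrt{\Delta/(4KLMT)}$ gives the bound $4\sqrt{KLM\Delta/T}$. This is the rate of \cite[Remark 1]{yang} with $KM$ in place of $M_K$. We do not claim optimal dependence on $K$. In related models, mean-square analyses confine the delay to lower-order terms \cite{stich,koloskova}.
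\end{remark}

\subsection{Diminishing Stepsize $\gamma_t$}
Moving the initial point by $u$ at most doubles $\Delta$, up to an additive term $L\|u\|^2$. This gives the next result, whose case $\gamma_t=\gamma_0/(1+t)$ is Theorem 2 of \cite{yang}.

\begin{theorem}
\label{thm2}
Let Assumptions \ref{ass:smooth} and \ref{ass:bound} hold, let $\gamma_0\ge\gamma_1\ge\dots>0$, and put $\Gamma_T=\sum_{t=0}^{T-1}\gamma_t$. For every $T\ge1$,
\[
\frac1{\Gamma_T}\sum_{t=0}^{T-1}\gamma_t\E\|\nabla f(w^t)\|^2
\le\frac{2\Delta}{\Gamma_T}+\frac{4K^2LM}{\Gamma_T}\sum_{t=0}^{T-1}\gamma_t^2
\le\frac{2\Delta}{\Gamma_T}+\frac{2LM_K}{\Gamma_T}\sum_{t=0}^{T-1}\gamma_t^2.
\]
\end{theorem}

\begin{remark}
For $\gamma_t=\gamma_0/(1+t)$ we have $\Gamma_T\to\infty$ and $\sum_t\gamma_t^2<\infty$. If the output index $s<T$ is drawn independently with probability $\gamma_s/\Gamma_T$, then $\E\|\nabla f(w^s)\|^2\to0$ as $T\to\infty$.
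\end{remark}

\begin{remark}
Two examples explain the shape of the proof. First, suppose the gradients all equal $G$ and are applied one step late. A virtual sequence started at $w^0$ then stays at distance $\gamma_0\|G\|$ from $w^t$ for $t\ge1$, however small $\gamma_t$ becomes. This is why we start from the end. Second, suppose $K\ge2$ and the loss depends only on module 1. Then $w^1=w^0$, so the one-step decrease asserted in \cite[Lemma 1]{yang} fails at $t=0$ when $\nabla f(w^0)\ne0$ and $\gamma_0$ is small. This is why Lemma \ref{lem} concerns the whole run.
\end{remark}

\section{Conclusions}
We have proved both convergence theorems for Ouroboros by counting unapplied gradients and summing by parts once. Anchoring the virtual sequence at the end of the run reduces the rest to the analysis of ordinary SGD, for every nonincreasing stepsize schedule.

\begin{thebibliography}{99}
\small
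\bibitem{huo} Z. Huo, B. Gu, Q. Yang, and H. Huang. Decoupled parallel backpropagation with convergence guarantee. In \emph{ICML}, 2018. arXiv:1804.10574.

\bibitem{yang} Q. Yang, Z. Huo, W. Wang, H. Huang, and L. Carin. Ouroboros: On accelerating training of Transformer-based language models. In \emph{NeurIPS}, 2019. arXiv:1909.06695.

\bibitem{mania} H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. \emph{SIAM Journal on Optimization}, 27(4), 2017.

\bibitem{karimireddy} S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. In \emph{ICML}, 2019. arXiv:1901.09847.

\bibitem{stich} S. U. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. arXiv:1909.05350, 2019.

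\bibitem{bottou} L. Bottou, F. E. Curtis, and J. Nocedal. Optimization methods for large-scale machine learning. \emph{SIAM Review}, 60(2), 2018.

\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{critical} S. U. Stich, A. Mohtashami, and M. Jaggi. Critical parameters for scalable distributed learning with large batches and asynchronous updates. arXiv:2103.02351, 2021.

\bibitem{elastic} G. Nadiradze, I. Markov, B. Chatterjee, V. Kungurtsev, and D. Alistarh. Elastic consistency: A practical consistency model for distributed stochastic gradient descent. arXiv:2001.05918, 2020.

\bibitem{mishchenko} K. Mishchenko, F. Bach, M. Even, and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. arXiv:2206.07638, 2022.

\bibitem{koloskova} A. Koloskova, S. U. Stich, and M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. arXiv:2206.08307, 2022.

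\bibitem{ilin} I. Ilin and P. Richt\'arik. Demystifying pipeline parallelism: First theory for PipeDream. arXiv:2606.03498, 2026.

\bibitem{zheng} X. Zheng, T. Javidi, and B. Touri. Convex and non-convex federated learning with stale stochastic gradients: Diminishing step size is all you need. arXiv:2603.02639, 2026.

\bibitem{kushner} H. J. Kushner and G. G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, second edition, 2003.
\end{thebibliography}

\appendix
\section{Proof}
\label{app:proof}

\noindent\textbf{Proof of Lemma \ref{lem}.}
Let $b^t=\sum_{s<t}(G^s-g^s)$. This is the sum of those pieces of $G^0,\dots,G^{t-1}$ that have not been applied before step $t$. By Section~\ref{sec:pieces}, only the first $K-1$ and the last $K-1$ of these gradients can contribute. Each contribution is obtained from $\nabla F_{x_s}(w^s)$ by zeroing some blocks and applying $P$, so it has norm at most $\sqrt M$. Hence
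\[
\|b^t\|\le B:=2(K-1)\sqrt M\qquad\text{for all }t.
\]

Now undo the gradients from the end: define points of $S$ by
\[
z^T=w^T-\gamma_Tb^T,\qquad z^t=z^{t+1}+\gamma_tG^t\quad(t=T-1,\dots,0).
\]
Since $w^t=w^{t+1}+\gamma_tg^t$, summation by parts gives
\[
z^t-w^t=\sum_{s=t}^{T-1}\gamma_s(b^{s+1}-b^s)-\gamma_Tb^T=\sum_{s=t}^{T-1}(\gamma_s-\gamma_{s+1})b^{s+1}-\gamma_tb^t.
\]
The coefficients $\gamma_s-\gamma_{s+1}$ are nonnegative and add up to $\gamma_t-\gamma_T$. Therefore $\|z^t-w^t\|\le2\gamma_tB$. As $b^0=0$, the vector $u=z^0-w^0$ satisfies $\|u\|\le(\gamma_0-\gamma_T)B$.

Using $\|G^t\|\le\sqrt M$, first with Assumption~\ref{ass:smooth} and then with (\ref{smooth}), we get
\begin{align*}
\gamma_t\langle\nabla f(w^t),G^t\rangle
&\le\gamma_t\langle\nabla f(z^t),G^t\rangle+2LB\sqrt M\,\gamma_t^2\\
&\le f(z^t)-f(z^{t+1})+L\Big(\frac M2+2B\sqrt M\Big)\gamma_t^2.
\end{align*}
The last bracket is at most $4KM$. Summing over $t<T$ and using $f(z^T)\ge f(w^*)$ gives (\ref{main}). \hfill$\square$

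\bigskip
\noindent\textbf{Proof of Theorem \ref{thm1}.}
Here $\gamma_0=\gamma_T$, so $u=0$. Take expectations in (\ref{main}), apply (\ref{unbiased}), and divide by $\gamma T$. The second inequality follows from (\ref{MK}). \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm2}.}
Adding (\ref{smooth}) for $u$ and for $-u$ gives $f(w^0+u)+f(w^0-u)\le2f(w^0)+L\|u\|^2$. Since $f(w^0-u)\ge f(w^*)$,
\[
f(w^0+u)-f(w^*)\le2\Delta+L\|u\|^2\le2\Delta+4(K-1)^2LM\gamma_0^2.
\]
As $(K-1)^2+K\le K^2$, the right side of (\ref{main}) is at most $2\Delta+4K^2LM\sum_{t<T}\gamma_t^2$. Take expectations, apply (\ref{unbiased}), and divide by $\Gamma_T$. The second inequality follows from (\ref{MK}). \hfill$\square$

\section{Conventions for the Shared Embedding}
\label{app:tied}
The notation of \cite{yang} treats the embedding sometimes as two copies and sometimes as one. This appendix checks that our choice loses nothing. It is not used in the proofs above.

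\paragraph{One copy throughout.}
The appendix of \cite{yang} works with a single copy $V$, the bound $\|\nabla f_x\|^2\le M$, and the update
\[
g_V^t=\tfrac12\nabla_Vf_{x_t}(w^t)+\tfrac12\nabla_Vf_{x_{t-K+1}}(w^{t-K+1}).
\]
For this version, let $S$ be the whole space and take both embedding pieces of $G^s$ to be $\frac12\nabla_Vf_{x_s}(w^s)$. A sum of some of the pieces multiplies each coordinate of $G^s$ by $0$, $\frac12$ or $1$, so its norm is at most $\sqrt M$. The rest of Appendix~\ref{app:proof} is unchanged, and both theorems hold with the same constants.

\paragraph{Two copies in the update, one in the norm.}
One could keep (\ref{embedding}) and Assumption~\ref{ass:bound}, but measure $\nabla f$ in single-copy coordinates. With $F=\E F_x$, the embedding then contributes $\|\nabla_{V_i}F+\nabla_{V_o}F\|^2$ to the squared gradient norm, which is twice its contribution on $S$. A Lipschitz constant in these coordinates is also valid on $S$, where displacements are no shorter and gradient differences are no longer. So the first bound in each of our theorems holds after doubling. By (\ref{MK}), this still gives Theorem 1 of \cite{yang} exactly, and it gives Theorem 2 with $4\Delta$ in place of $2\Delta$.

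Under this mixed convention, Theorem 2 with $2\Delta$ is false. Take $K=2$, scalar embeddings with $V^0=1$, and $F_x=h(V_o)$ with $h(v)=\sqrt{1+v^2}$, so that $L=M=1$. Let $\gamma_t=\gamma_0/(1+t)$ with $\gamma_0\le1$. Then $V^1=V^0$ and $V^{t+1}=V^t-\frac12\gamma_th'(V^t)$ for $t\ge1$, so $V^t$ decreases to $0$. By convexity, $\gamma_th'(V^t)^2\ge2(h(V^t)-h(V^{t+1}))$ for $t\ge1$. Hence
\[
\sum_{t\ge0}\gamma_th'(V^t)^2\ge\frac{\gamma_0}{2}+2\Delta.
\]
For small $\gamma_0$ this exceeds $2\Delta+2M_K\sum_t\gamma_t^2=2\Delta+O(\gamma_0^2)$.

\paragraph{Tied and untied gradients.}
For the update (\ref{embedding}), the conclusion must concern the tied gradient $\nabla f$. Indeed, with $F_x=\sin(V_i-V_o)$ the iterates never move, while $\|\nabla F\|^2=2$ on $S$. Assumption~\ref{ass:bound}, on the other hand, must concern the gradient $\nabla F_x$ that backpropagation computes. For $K\ge2$, adding $c\,x\,(V_i-V_o)$ to the loss, with a random sign $x$, changes no $f_x$ but puts arbitrarily large noise into (\ref{embedding}) as $c\to\infty$.

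\end{document}
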